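\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\def\E{\mathsf{E}}
\def\P{\mathsf{P}}
\def\e{\mathrm{e}}
\def\ii{\mathrm{i}}

\title{Uniform asymptotics for low and high moments\\ of the length of a Pitman partition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks[3]

\begin{abstract}\noindent
Let $K$ be the length of a Pitman partition of $n$ with parameters $\alpha\in(0,1)$ and $\theta>-\alpha$.
Tsukuda evaluated $\E[K^r]$ for fixed $\alpha$ and a fixed integer $r$, when $\theta$ is fixed or when $\theta\to\infty$ with $\theta/n\to0$.
We give one formula for $\E[K^r]$ whose relative error tends to zero as $n\to\infty$, uniformly over all real $r\ge1$ and all $\alpha$ and $\theta$ with $\theta+\alpha$ bounded away from zero.
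No upper bound is placed on $r$ or $\theta$.
For fixed $\alpha$ the relative error is $O(n^{-\alpha})$, and this order is attained.
We also give corrections of every order, which improve the accuracy when $r+\theta/\alpha$ is large, and a second expansion that is effective when $r+\theta/\alpha=o(n^{\alpha/(1+\alpha)})$.
For fixed $\alpha$, the leading terms of Tsukuda's two evaluations are shown to break down when $r$ reaches the orders $n^{\alpha/(1+\alpha)}$ and $\sqrt\theta$, respectively.
\end{abstract}

\vspace{5truemm}
\par
\textbf{MSC2020 subject classifications}: 60C05, 60F05, 41A60.

\section{Introduction}

Let $n$ be a positive integer, $\alpha\in(0,1)$ and $\theta>-\alpha$.
Put $a=\theta/\alpha$, and write $(x)_s=\Gamma(x+s)/\Gamma(x)$ for $x>0$ and real $s>-x$.
The \textit{Pitman sampling formula} \cite{P95,P06} gives the probability
\[
 n!\,\frac{\alpha^{k-1}(a+1)_{k-1}}{(\theta+1)_{n-1}}\prod_{i=1}^n\left(\frac{(1-\alpha)_{i-1}}{i!}\right)^{k_i}\frac1{k_i!},\qquad k=\sum_{i=1}^nk_i,
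\]
to the partition of $n$ with $k_i$ parts of size $i$.
The number $K$ of parts is the \textit{length} of the partition. Its distribution has the form
\begin{equation}\label{law}
 \P(K=k)=C_{n,k,\alpha}\frac{(a+1)_{k-1}}{(\theta+1)_{n-1}}\qquad(k=1,\ldots,n),
\end{equation}
where $C_{n,k,\alpha}$ does not depend on $\theta$.
For fixed parameters, $K/n^\alpha$ converges in distribution, together with its positive moments, to the $\alpha$-diversity $S$, and $\E[S^r]=(a+1)_r/(\theta+1)_{\alpha r}$; see Pitman~\cite{P06} and Yamato and Sibuya~\cite{YS}.

Tsukuda~\cite[Theorems 3.1 and 3.2]{T} obtained two finer evaluations for fixed $\alpha$ and a fixed positive integer $r$. If $\theta$ is fixed and $n\to\infty$, then
\begin{equation}\label{T1}
 \E\left[\left(\frac K{n^\alpha}\right)^r\right]=\E[S^r]-\left\{ra+\frac{r(r-1)}2\right\}\frac{\E[S^{r-1}]}{n^\alpha}+O\left(\frac1{n^{2\alpha}}+\frac1n\right).
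\end{equation}
If $\theta\to\infty$ and $\theta/n\to0$, then $\E[(K/\mu)^r]\to1$, where
\[
 \mu=\frac\theta\alpha\left\{\left(1+\frac n\theta\right)^\alpha-1\right\}.
\]
If in addition $\theta^{2\alpha+1}/n^{2\alpha}\to0$ and $\theta^2/n\to0$, then
\begin{equation}\label{T2}
 \E\left[\left(\frac K\mu\right)^r\right]=1+\frac{r^2\alpha(1-\alpha)}{2\theta}+O\left(\frac{\theta^{2\alpha}}{n^{2\alpha}}+\frac\theta n+\frac1\theta\left(\frac{\theta^\alpha}{n^\alpha}+\frac1\theta\right)\right).
\end{equation}
Both results start from a formula of \cite{YS}, which expresses $\E[K^r]$ as an alternating sum of $r+1$ terms.

Several later papers let $\theta$ grow with $n$.
For $\theta$ proportional to $n$, Contardi, Dolera and Favaro~\cite{CDF} evaluated the mean and the variance up to $O(1)$ and proved a central limit theorem; see also Ribeiro~\cite{R} and Bercu, Contardi, Dolera and Favaro~\cite{BCDF}.
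For $\theta$ proportional to a power of $n$, Ascolani, Beraha and Favaro~\cite{ABF} derived laws of large numbers from expansions of moments.
High moments are related to the upper tail of $K$. For fixed parameters, this tail was studied by Feng and Hoppe~\cite{FH}, Bercu and Favaro~\cite{BF}, and, with exact prefactors, Peng and Zhou~\cite{PZ}.
We know of no earlier evaluation of $\E[K^r]$ that is uniform in $r$ and $\theta$.

This paper provides such an evaluation, for real $r\ge1$ and $\theta+\alpha$ bounded away from zero.
The main result, Theorem~\ref{main}, shows that
\begin{equation}\label{intro}
 \E[K^r]\sim\frac{m^r}{\sqrt{1+\lambda\sigma^2}}\,\frac{(a+1)_s}{(a+m)_s}\,\frac{(\theta+n)_{\alpha s}}{(\theta+1)_{\alpha s}}\qquad(n\to\infty)
\end{equation}
uniformly in $\alpha$, $\theta$ and $r$ in this range.
Here $s$ solves one scalar equation, $m$ and $\sigma^2$ are the mean and the variance of $K$ when $\theta$ is replaced by $\theta+\alpha s$, and $\lambda$ is an elementary function of $r$, $a$, $s$ and $m$.
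The theorem includes an error bound and corrections of every order.
Theorem~\ref{small} complements it with an expansion for small $r$ and $\theta$, which extends \eqref{T1} to real $r>1-a$ in this range.
Corollaries~\ref{cor1} and \ref{cor2} locate the orders $r$ at which the leading terms in \eqref{T1} and \eqref{T2} fail.
Corollary~\ref{cor2} also removes the two additional conditions and the first two error terms from \eqref{T2}.

\begin{remark}
The change of parameter used below is the likelihood ratio in Pitman's martingale proof of the convergence of $K/n^\alpha$ \cite[Section 3.3]{P06}.
A change of measure followed by an Edgeworth expansion is the classical saddle point scheme, as in Daniels~\cite{D}. Formula \eqref{intro} is an analogue of the formula of Moser and Wyman~\cite{MW} for the Bell numbers, which are the moments of a Poisson distribution.
The uniformity comes from Lemma~\ref{cum}, which bounds all cumulants of $K$ with absolute constants.
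The generating function and the recursion in its proof appear, for $\theta=0$, in \cite{FH,BF}. The majorant $\sum x^p/p^2$ is a standard device from the Cauchy--Kovalevskaya theory.
\end{remark}

\section{Asymptotic regime}

Fix $\delta\in(0,1]$ and a positive integer $N$. We let $n\to\infty$, and allow the other parameters to depend on $n$ in any way subject to
\begin{equation}\label{AR}
 0<\alpha<1,\qquad \theta+\alpha\ge\delta,\qquad r\in[1,\infty).
\end{equation}
We write $x\lesssim x'$ for $x\le Cx'$, and $x\asymp x'$ for $x\lesssim x'\lesssim x$.
Unless $\alpha$ or $\theta$ is said to be fixed, these constants and those in $O(\cdot)$ depend only on $\delta$ and $N$.
Under \eqref{AR} we have $a+1\ge\delta$, and so
\begin{equation}\label{ku}
 k+u\ge\delta k\qquad(k\ge1,\ u\ge a).
\end{equation}

Let $\P_y$ and $\E_y$ refer to the partition in which $\theta$ is replaced by $y>-\alpha$.
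For $s>-a-1$, formula \eqref{law} gives
\begin{equation}\label{tilt}
 (k+a)_s\,\P(K=k)=M(s)\,\P_{\theta+\alpha s}(K=k),
\end{equation}
where
\begin{equation}\label{M}
 M(s)=\E[(K+a)_s]=(a+1)_s\frac{(\theta+n)_{\alpha s}}{(\theta+1)_{\alpha s}}=(a+1)_s\prod_{j=1}^{n-1}\left(1+\frac{\alpha s}{\theta+j}\right).
\end{equation}
Put
\[
 L(y)=\prod_{j=1}^{n-1}\left(1+\frac\alpha{y+j}\right)=\frac{(y+n)_\alpha}{(y+1)_\alpha}.
\]
The cases $s=1,2$ show that the mean and the variance of $K$ under $\P_y$ are
\begin{equation}\label{mv}
 m(y)=\left(\frac y\alpha+1\right)L(y)-\frac y\alpha,\qquad
 \sigma^2(y)=\left(m(y)+\frac y\alpha\right)\{m(y+\alpha)-m(y)\}.
\end{equation}
The function $m$ is increasing, because $(k+a)_s$ increases with $k$ when $s>0$.

We also use the sequential construction \cite[Chapter 3]{P06}. Under $\P_y$, the length is distributed as $K_n$, where $K_1=1$, $K_{j+1}-K_j\in\{0,1\}$ and
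\begin{equation}\label{chain}
 \P_y(K_{j+1}=K_j+1\mid K_1,\ldots,K_j)=\frac{y+\alpha K_j}{y+j}.
\end{equation}
Wendel's inequality \cite{W} implies that $x^u/2\le(x)_u\le x^u$ for $x\ge1$ and $0\le u\le1$.
This, \eqref{chain} and $m(y)\ge m(0)$ give, for $y>0$,
\begin{equation}\label{basic}
 L(y)\asymp\left(\frac{y+n}{y+1}\right)^\alpha,\qquad m(y)\ge\frac{ny}{n+y},\qquad m(y)\ge\frac{n^\alpha}2 .
\end{equation}

\begin{remark}
The range \eqref{AR} contains both regimes of \cite{T} and those of \cite{ABF,CDF}.
It also contains $\theta/n\to\infty$, and orders $r$ so large that $\E[K^r]\sim n^r\P(K=n)$.
\end{remark}

\section{Results}

\subsection{Evaluation when $r$ and $\theta$ are small relative to $n$}

Let $c_j=c_j(r,a)$ be the coefficients of the asymptotic expansion $k^r\sim\sum_{j\ge0}c_j(k+a)_{r-j}$ as $k\to\infty$.
The proof below shows that this expansion exists and that
\[
 c_0=1,\qquad c_1=-ra-\frac{r(r-1)}2 .
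\]
For an integer $r$ it terminates, and its expectation is the formula of \cite{YS}.

\begin{theorem}\label{small}
Assume \eqref{AR}, and put $B=r+a+1$. If $N<B$, then for every $n\ge1$,
\[
 \E[K^r]=\sum_{j=0}^{N-1}c_jM(r-j)+O\left(B^{2N}M(r-N)\right).
\]
If $B\ge N+1$, the remainder is $O\left(M(r)(B^{1+\alpha}/n^\alpha)^N\right)$.
\end{theorem}

\begin{proof}
For $k\ge1$ put $w=k+a+r$, so that $w\ge B>N$, and put
\[
 h(k)=\frac{k^r}{(k+a)_r},\qquad e_j(w)=\frac{(k+a)_{r-j}}{(k+a)_r}=\frac1{(w-1)\cdots(w-j)} .
\]
We show that $c_j=O(B^{2j})$ for $j<N$ and that
\begin{equation}\label{point}
 \Bigl|h(k)-\sum_{j<N}c_je_j(w)\Bigr|\lesssim B^{2N}e_N(w)\qquad(k\ge1).
\end{equation}
The first assertion follows on multiplying by $(k+a)_r$ and taking expectations.

Suppose that $w\ge4B^2$. With $\psi=\Gamma'/\Gamma$, we have $\log h(k)=r\log(w-a-r)-\int_0^r\psi(w-u)\,du$.
Insert the expansion $\psi(x)=\log x+\sum_{i=1}^Nd_ix^{-i}+O(x^{-N-1})$ for $x\ge1$, in which $d_1=-1/2$.
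This gives $\log h(k)=\omega(1/w)+O(w^{-N})$, where
\[
 \omega(z)=r\log\{1-(a+r)z\}-\int_0^r\left\{\log(1-uz)+\sum_{i=1}^Nd_i\left(\frac z{1-uz}\right)^i\right\}du .
\]
Since $r$ and $a+r$ lie in $(0,B)$, the function $\omega$ is analytic and $O(1)$ on $|z|\le1/(2B^2)$.
Also $\omega(0)=0$ and $\omega'(0)=-ra-r(r-1)/2$.
Cauchy's estimates for $\e^\omega$ yield
\[
 h(k)=\sum_{j<N}h_jw^{-j}+O(B^{2N}w^{-N}),\qquad h_j=O(B^{2j}).
\]
For $j<N$, the power $w^{-j}$ equals $e_j(w)$ plus a fixed linear combination of the $e_i(w)$ with $j<i<N$, up to $O(w^{-N})$. For $j=0$ there is no correction.
This gives the stated values and bounds for the $c_j$. It also gives \eqref{point} for $w\ge4B^2$, because $w^{-N}\le e_N(w)$.

For every $k\ge1$ we have
\begin{equation}\label{hb}
 (k+a)_r=(k+a)(k+a+1)_{r-1}\ge\delta k\,(k)_{r-1}\ge\delta k^r/2 .
\end{equation}
The last step is Wendel's inequality if $r\le2$, and Jensen's inequality for a gamma variable if $r\ge2$.
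Thus $h\le2/\delta$. If $w<4B^2$, then $e_j(w)\le(4B^2)^{N-j}e_N(w)$ for $0\le j<N$, so \eqref{point} holds in this case too.

Finally, let $B\ge N+1$ and $y=\theta+\alpha r$, so that $1<y+1\le B$. By \eqref{M} and the inequality $1-Nx\le(1+x)^{-N}$,
\[
 \frac{M(r-N)}{M(r)}=(B)_{-N}\prod_{j=1}^{n-1}\left(1-\frac{N\alpha}{y+j}\right)\lesssim\{BL(y)\}^{-N}.
\]
The second assertion now follows from \eqref{basic}.
\end{proof}

For fixed parameters, $M(u)=n^{\alpha u}\E[S^u]\{1+O(1/n)\}$.
The case $N=2$ therefore proves \eqref{T1} for all real $r\ge1$ with $r+a>1$, which includes every integer $r\ge2$.
The next result shows that the scale $n^{\alpha/(1+\alpha)}$ in Theorem~\ref{small} is the correct one.

\begin{corollary}\label{cor1}
Fix $\alpha\in(0,1)$ and $\theta>-\alpha$. If $n\to\infty$, $r\to\infty$ and $r/n^{\alpha/(1+\alpha)}\to x\in[0,\infty)$, then
\[
 \frac{\E[(K/n^\alpha)^r]}{\E[S^r]}\to\exp\left(-\frac{\alpha^\alpha x^{1+\alpha}}2\right).
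\]
\end{corollary}

\begin{proof}
Since $r=o(\sqrt n)$, we have $M(r)\sim n^{\alpha r}\E[S^r]$.
With $y=\theta+\alpha r$ and $h$ as above, \eqref{tilt} gives $\E[K^r]=M(r)\E_y[h(K)]$.
By \eqref{mv}, $m(y)\sim rL(y)\sim r\{n/(\alpha r)\}^\alpha$, so $r^2/m(y)\to\alpha^\alpha x^{1+\alpha}$.
Lemma~\ref{cum} gives $\sigma^2(y)\lesssim m(y)L(y)=o(m(y)^2)$. Hence $K/m(y)\to1$ in $\P_y$-probability.
For $k\asymp m(y)$,
\[
 \log h(k)=r\log k-\int_0^r\psi(k+a+u)\,du=-\frac{r^2}{2k}+O\left(\frac rk+\frac{r^3}{k^2}\right)=-\frac{r^2}{2k}+o(1).
\]
The claim follows by \eqref{hb} and bounded convergence.
\end{proof}

\subsection{Evaluation throughout \eqref{AR}}\label{sec32}

Let $y>\theta$ be any solution of
\begin{equation}\label{saddle}
 m(y)\log\frac{y+\alpha m(y)}{\theta+\alpha m(y)}=r ,
\end{equation}
and write
\[
 b=\frac y\alpha,\qquad s=b-a,\qquad m=m(y),\qquad\sigma^2=\sigma^2(y),\qquad L=L(y).
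\]
The left-hand side of \eqref{saddle} equals $\int_a^bm(m+u)^{-1}du$.
It is continuous in $y$, vanishes at $y=\theta$, and tends to infinity with $y$, so a solution exists.
For $\theta\ge0$ it is increasing, and the solution is unique. Define
\[
 T=\frac{m^rM(s)}{(m+a)_s},\qquad
 \lambda=\max\left\{0,\ \frac r{m^2}-\frac1{m+a}+\frac1{m+b}\right\},\qquad
 g(k)=\left(\frac km\right)^r\frac{(m+a)_s}{(k+a)_s}.
\]
By \eqref{tilt},
\begin{equation}\label{exact}
 \E[K^r]=T\,\E_y[g(K)].
\end{equation}

To describe the corrections, let $\kappa_p$ be the $p$-th cumulant of $K$ under $\P_y$.
Let $P_N$ and $Q_N$ be the Taylor polynomials at $0$, of order $6N-1$, of
\[
 g(m+x)\,\e^{\lambda x^2/2}\qquad\text{and}\qquad\exp\Bigl(\sum_{p\ge3}\frac{\kappa_px^p}{p!}\Bigr),
\]
respectively. With $Z$ a standard normal variable, put
\[
 A_N=\sqrt{1+\lambda\sigma^2}\ \E\left[\left.Q_N\!\left(\frac d{dx}\right)\left\{\e^{-\lambda x^2/2}P_N(x)\right\}\right|_{x=\sigma Z}\right].
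\]
This is a finite sum of Gaussian integrals. Its coefficients are explicit: the derivatives of $\log g$ are given by polygamma functions, and the $\kappa_p$ by \eqref{M} with $y$ in place of $\theta$ and $s=1,\ldots,p$.

\begin{theorem}\label{main}
There is $n_0=n_0(\delta)$ such that the following holds for $n\ge n_0$ and all parameters satisfying \eqref{AR}.
With $H=1+\min\{r/m,\ \log m,\ \log(1/\alpha)\}$,
\begin{equation}\label{first}
 \E[K^r]=\frac T{\sqrt{1+\lambda\sigma^2}}\left\{1+O\left(\frac{H^{14}}m\right)\right\},
\end{equation}
and, for each fixed $N\ge1$,
\begin{equation}\label{all}
 \E[K^r]=\frac T{\sqrt{1+\lambda\sigma^2}}\left\{A_N+O\left(\frac{H^{14N}}m\left(\frac1m+\frac1{r+a+1}\right)^{N-1}\right)\right\}.
\end{equation}
Moreover, $m\ge\max\{\delta\log n,\ n^\alpha/2\}$.
Hence the relative error in \eqref{first} tends to zero uniformly over \eqref{AR}. For fixed $\alpha$, it is $O(1/m)=O(n^{-\alpha})$ uniformly in $\theta\ge\delta-\alpha$ and $r\ge1$.
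\end{theorem}

We prove the theorem through a rescaled version of \eqref{all}.
Take $n_0$ with $\delta\log n_0\ge4/\delta$, and assume from now on that $n\ge n_0$. Put
\[
 t=\frac rm=\log\frac{m+b}{m+a},\qquad\tau=1+t,\qquad\rho=\frac{\min\{m-1,n-m\}}m,\qquad\varepsilon=\sqrt{\frac Lm},
\]
\[
 Y=\frac{K-m}{m\varepsilon},\qquad v=\frac{\sigma^2}{mL},\qquad\ell=\lambda mL,\qquad G(z)=g(m+m\varepsilon z).
\]
Thus $v=\E_y[Y^2]$ and $\ell v=\lambda\sigma^2$. Write
\[
 P(z)=P_N(m\varepsilon z)=\sum_{j<6N}p_jz^j,\qquad Q(z)=Q_N\left(\frac z{m\varepsilon}\right)=\sum_{i<6N}q_iz^i .
\]
In this notation,
\begin{equation}\label{AN}
 \frac{A_N}{\sqrt{1+\ell v}}=\sum_{i,j<6N}q_ip_jE_{ij},\qquad
 E_{ij}=\E\left[\left.\frac{d^i}{dz^i}\left(z^j\e^{-\ell z^2/2}\right)\right|_{z=\sqrt vZ}\right].
\end{equation}

\begin{lemma}\label{key}
Assume \eqref{AR}, and put $\eta=\delta/(4+\delta)$. Then
\[
 \E_y[G(Y)]=\sum_{i,j<6N}q_ip_jE_{ij}+O\left(\tau^{9N+4}\rho^\eta\,\frac{\varepsilon^{2N}}L\right).
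\]
\end{lemma}

\begin{proof}
We use Lemmas~\ref{weight} and \ref{Ylem} of the next section.
Apply Lemma~\ref{weight}(iii), then H\"older's inequality with exponents $1+\delta/4$ and $1/\eta$, and then Lemma~\ref{Ylem}(i) and (ii). The result is
\begin{equation}\label{stepA}
 \E_y\bigl|G(Y)-\e^{-\ell Y^2/2}P(Y)\bigr|\lesssim\tau^{6N+7}\rho^\eta\varepsilon^{2N}/L .
\end{equation}

Put $D(\xi)=\E_y[\e^{\ii\xi Y}]-\e^{-v\xi^2/2}Q(\ii\xi)$.
The subtracted term is the Fourier transform of the function obtained by applying $Q(-d/dz)$ to the $N(0,v)$ density.
Since $\e^{-\ell z^2/2}=\E[\e^{\ii\sqrt\ell Zz}]$, integration by parts and Fubini's theorem give
\begin{equation}\label{fourier}
 \E_y[Y^j\e^{-\ell Y^2/2}]-\sum_iq_iE_{ij}=(-\ii)^j\,\E[D^{(j)}(\sqrt\ell Z)].
\end{equation}
Recall from Lemma~\ref{weight}(i) that $\ell\lesssim\tau/L$.
For $j=0$, Lemma~\ref{Ylem}(iii) shows that \eqref{fourier} is
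\[
 O\left(\rho\varepsilon^{2N}\ell^{3N}(1+\ell)\right)=O\left(\tau^{3N+1}\rho\varepsilon^{2N}/L\right).
\]
For $1\le j<6N$, the same lemma and Cauchy's estimates on discs of radius $1/200$ give $|D^{(j)}(\xi)|\lesssim\rho\varepsilon^{2N}(1+|\xi|)^{6N+2}$ for real $\xi$.
So \eqref{fourier} is $O(\tau^{3N+1}\rho\varepsilon^{2N})$, while $p_j=O(\tau^{6N}/L)$.
Multiply \eqref{fourier} by $p_j$, sum over $j$, and combine the result with \eqref{stepA}. As $\rho\le\rho^\eta$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We have $1+\ell v\lesssim\tau$ and $\varepsilon^{2N}/L=\varepsilon^{2N-2}/m$.
Hence \eqref{all} follows from \eqref{exact}, \eqref{AN}, Lemma~\ref{key}, and Lemma~\ref{par}(i) and (iii).

For \eqref{first}, take $N=1$ and examine the terms of \eqref{AN}.
We have $p_0=q_0=1$, $q_1=q_2=0$ and $E_{00}=(1+\ell v)^{-1/2}$. By symmetry, $E_{ij}=0$ when $i+j$ is odd.
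Lemmas~\ref{weight} and \ref{Ylem} bound the remaining terms as follows.
\begin{itemize}
\item If $i=0$ and $j\in\{2,4\}$, then $p_j=O(\tau^5\varepsilon^2/L)$ and $E_{0j}=O(v)=O(\rho)$.
\item If $i=4$ and $j=0$, then $q_4=O(\rho\varepsilon^2)$ and $E_{40}=O(\ell^2)=O(\tau^2/L)$.
\item If $i\ge3$ and $j\ge1$, then $q_ip_j=O(\tau^5\rho\varepsilon^2/L)$ and $E_{ij}=O((1+\ell)^5)=O(\tau^5)$.
\end{itemize}
Since $\varepsilon^2/L=1/m$, we obtain $A_1=1+O(\tau^{11}\rho/m)=1+O(H^{11}/m)$, which proves \eqref{first}.
The lower bounds on $m$ are in \eqref{basic} and Lemma~\ref{par}(i).
\end{proof}

\begin{remark}
For fixed $\alpha$, the order $1/m$ of the error in \eqref{first} is attained.
Take $\theta=0$ and $r=1$. Then $s=m(\e^{1/m}-1)$ exceeds $1$ and tends to $1$.
The function $g(k)$ is a multiple of $\Gamma(k+1)/\Gamma(k+s)$, so it is log-convex, and $\E_y[g(K)]\ge g(m)=1$.
On the other hand, $\lambda\sim1/(2m^3)$, and $\sigma\asymp m\asymp n^\alpha$ by \eqref{mv}. So $\sqrt{1+\lambda\sigma^2}-1\asymp1/m$.
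\end{remark}

\begin{remark}
Fix $\alpha$, and suppose that $r+a\ge N$. Use Theorem~\ref{small} if $r+a+1\le n^{\alpha/4}$, and \eqref{all} otherwise.
Together they evaluate $\E[K^r]$ with relative error $O(n^{-N\alpha/4})$, uniformly over such $\theta$ and $r$ in \eqref{AR}.
\end{remark}

We now return to the setting of \eqref{T2}.

\begin{corollary}\label{cor2}
Fix $\alpha\in(0,1)$. As $n\to\infty$, uniformly for $1\le r\le\theta\le n$,
\begin{equation}\label{c2}
 \log\E\left[\left(\frac K\mu\right)^r\right]=\frac{r^2}\theta\left\{\frac{\alpha(1-\alpha)}2+O\left(\frac{\theta^\alpha}{n^\alpha}+\frac r\theta\right)\right\}.
\end{equation}
If $\theta\to\infty$, $\theta/n\to0$ and $r\ge1$ varies in any way, then $\E[(K/\mu)^r]\to1$ if and only if $r=o(\sqrt\theta)$.
\end{corollary}

\begin{proof}
Take $\delta=1$, and put
\[
 \zeta=\frac{\theta^\alpha}{n^\alpha},\qquad\beta=\frac{\alpha(1-\alpha)}\theta,\qquad\Delta=\frac1\theta\left(\zeta+\frac r\theta\right).
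\]
Note that $\Delta\ge\max\{\theta^{-2},n^{-1}\}$.
By \eqref{basic}, $m\ge\theta/2$. Hence $t\le2$ and $s=(m+a)(\e^t-1)\lesssim r$.
For $u\in[a,b]$ it follows that $u\asymp\theta$, and \eqref{mv} and \eqref{basic} give $m(\alpha u)\asymp\theta/\zeta$. Consequently $s=r\{1+O(\zeta)\}$.

Let $\chi(u)=\psi(u+1)+\alpha\psi(\alpha u+n)-\alpha\psi(\alpha u+1)$ and $w(u)=m(\alpha u)+u$. By \eqref{M} and \eqref{mv},
\[
 \log T=r\log m+\int_a^b\{\chi(u)-\psi(m+u)\}\,du,\qquad\log w(u)=\int_u^{u+1}\chi(x)\,dx .
\]
Since $\psi'(x)=x^{-1}+O(x^{-2})$, we have $\chi'=\beta+O(\Delta)$ on $[a,b+1]$. Hence, on $[a,b]$,
\[
 \chi(u)=\log w(u)-\frac\beta2+O(\Delta),\qquad\frac d{du}m(\alpha u)=w'(u)-1=w(u)\{\beta+O(\Delta)\}.
\]
For each constant $x\in[0,b]$, the ratio $w(u)/\{m(\alpha u)+x\}$ is $1+O(\zeta)$, so the derivative of $\log\{m(\alpha u)+x\}$ in $u$ is $\beta+O(\Delta)$.
Integrating this, and using $\psi(m+u)=\log(m+u)+O(\Delta)$, we find
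\[
 \log m=\log m(\theta)+s\beta+O(r\Delta),\qquad
 \chi(u)-\psi(m+u)=-(b-u)\beta-\frac\beta2+O(r\Delta).
\]
Therefore
\[
 \log T-r\log m(\theta)=\beta\left(rs-\frac{s^2}2-\frac s2\right)+O(r^2\Delta)=\frac{\beta r(r-1)}2+O(r^2\Delta).
\]
Stirling's formula gives
\[
 m(\theta)+a=a\frac{(\theta+n)_\alpha}{(\theta)_\alpha}=(\mu+a)\left\{1+\frac\beta2+O(\Delta)\right\}.
\]
As $\mu\asymp m(\theta)\asymp\theta/\zeta$, this implies $\log\{m(\theta)/\mu\}=\beta/2+O(\Delta)$.
Finally, $1/m=O(\Delta)$, and \eqref{pos} and Lemma~\ref{cum} below give $\lambda\sigma^2\lesssim t=O(r\Delta)$.
So \eqref{first} yields \eqref{c2}.

Let $\theta\to\infty$ and $\theta/n\to0$. Uniformly for $r\le\theta^{2/3}$, the logarithm in \eqref{c2} is asymptotic to $\beta r^2/2$.
For $r>\theta^{2/3}$, Lyapunov's inequality shows that it is at least its value at $r=\theta^{2/3}$, which tends to infinity. This proves the last assertion.
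\end{proof}

\begin{remark}
The constants in Theorem~\ref{main} do not depend on $\alpha$.
For $\theta\ge\delta$ we may therefore let $\alpha\downarrow0$ with $n$, $\theta$ and $y$ fixed. For the Ewens sampling formula and $r>1$, this gives
\[
 \E[K^r]=\frac{m^r(\theta/y)^m}{\sqrt{1+r\sigma^2/m^2}}\,\frac{(y)_n}{(\theta)_n}\left\{1+O\left(\frac{(\log m)^{14}}m\right)\right\},
\]
where $m=\sum_{j=0}^{n-1}y/(y+j)$, $\sigma^2=\sum_{j=0}^{n-1}jy/(y+j)^2$ and $m\log(y/\theta)=r$.
\end{remark}

\section{Technical lemmas}

We keep the notation of Section~\ref{sec32}. Except in Lemma~\ref{cum}, we assume \eqref{AR} and $n\ge n_0$.
The proof of Lemma~\ref{key} rested on the following two statements, the first about the weight $G$ and the second about the law of $Y$.

\begin{lemma}\label{weight}
\begin{enumerate}
\item[(i)] $\ell\lesssim\tau/L$, $p_0=1$, and $|p_j|\lesssim\tau^{6N}/L$ for $1\le j<6N$.
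\item[(ii)] $|p_j|\lesssim\tau^5\varepsilon/L$ for $j=1,3,5$, and $|p_j|\lesssim\tau^5\varepsilon^2/L$ for $j=2,4$.
\item[(iii)] If $k=m+m\varepsilon z\in[1,n]$, then
\[
 \bigl|G(z)-\e^{-\ell z^2/2}P(z)\bigr|\lesssim\tau^{6N+7}\frac{\varepsilon^{2N}}L|z|^{6N}(1+|z|)^8\left(1+\frac Lk\right).
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{Ylem}
\begin{enumerate}
\item[(i)] $|q_i|\lesssim\rho\varepsilon^{i-2}$ for $i=3,4,5$. For every real $p\ge2$, $\E_y|Y|^p\le C_p\,\rho$ with $C_p$ depending only on $p$. In particular, $v\lesssim\rho$.
\item[(ii)] $\E_y[(L/K)^{1+\delta/4}]\lesssim1$.
\item[(iii)] For complex $\xi$ with $|\mathrm{Im}\,\xi|\le1/200$,
\[
 \bigl|\E_y[\e^{\ii\xi Y}]-\e^{-v\xi^2/2}Q(\ii\xi)\bigr|\lesssim\rho\varepsilon^{2N}|\xi|^{6N}(1+|\xi|^2).
\]
\end{enumerate}
\end{lemma}

Their proofs need two preparations. The first collects relations between the parameters.

\begin{lemma}\label{par}
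\begin{enumerate}
\item[(i)] $m\ge\delta\log n\ge4/\delta$, $b\ge\delta/2$, $1\le L\le m$, and $\varepsilon^2\le m^{-1}+2(r+a+1)^{-1}$.
\item[(ii)] $\displaystyle\int_a^b\frac{du}{(m+u)^2}\lesssim\frac\tau{mL}$ and $\displaystyle\int_a^b\frac{|u|\,du}{m(m+u)^2}\lesssim\frac\tau{mL^2}$.
\item[(iii)] For all $p,\eta>0$, $\tau^p\rho^\eta\le CH^p$ with $C$ depending only on $\delta$, $p$ and $\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The probability in \eqref{chain} is at least $(y+\alpha)/(y+j)\ge\delta/(\delta+j)$. Hence $m\ge\sum_{j=0}^{n-1}\delta/(\delta+j)\ge\delta\log n$.
Next,
\[
 s=(m+a)(\e^t-1)\ge r(1+a/m)\ge r(1-1/m).
\]
So $b\ge a+1-1/m\ge\delta/2$ and $b+1\ge(r+a+1)/2$.
The other claims follow from $L=(m+b)/(b+1)$, which is \eqref{mv}.

(ii) If $b\ge m$, then $L\le2$. If $b<m$, then $t\le s/(m+a)\le(b+1)/(m-1)$ and $L\le2m/(b+1)$, so $tL\le4$.
In both cases $t\lesssim\tau/L$. The first integral is at most $t/(m+a)$, which gives the first bound.
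For $0\le u\le b$ we have $u/(m+u)\le1/L$, and so
\begin{equation}\label{pos}
 \lambda\le\int_{\max\{a,0\}}^b\frac{u\,du}{m(m+u)^2}\le\frac t{mL}.
\end{equation}
The first inequality here holds because $\lambda$ is the positive part of the same integral over $[a,b]$.
The range $u<0$ contributes $O(m^{-3})$ to the second integral in (ii), and $m^{-3}\le1/(mL^2)$.

(iii) By \eqref{basic}, $\rho\le\min\{1,n/y\}$ and hence $\rho y\le2m$. Also $\theta+\alpha m\ge\delta\max\{1,\alpha m\}$ by \eqref{AR} and \eqref{ku}. Therefore
\[
 \rho\,\e^t=\rho\,\frac{y+\alpha m}{\theta+\alpha m}\le\frac3\delta\,\e^{t_0},\qquad t_0=\min\left\{\log m,\log\frac1\alpha\right\}.
\]
If $t\le t_0$, then $\tau=H$ and $\rho\le1$.
If $t>t_0$, then $\tau\le H(1+t-t_0)$ and $\rho\lesssim\e^{-(t-t_0)}$. The bound follows in each case.
\end{proof}

The second preparation bounds the cumulants. It needs no restriction on the parameters.

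\begin{lemma}\label{cum}
For all $n\ge1$, $\alpha\in(0,1)$, $y>-\alpha$ and integers $p\ge2$, the $p$-th cumulant of $K$ under $\P_y$ satisfies
\[
 |\kappa_p|\le2\,p!\,\min\{m(y)-1,\ n-m(y)\}\,\{50L(y)\}^{p-1}.
\]
\end{lemma}

\begin{proof}
Let $X_j$ be either $K_j-1$ or $j-K_j$. In both cases $X_1=0$.
By \eqref{chain}, the chain moves up by one with probability $\beta_j+\gamma_jX_j$ and otherwise stays, where $\gamma_j=\alpha/(y+j)$, and $\beta_j$ is $(y+\alpha)/(y+j)$ or $(1-\alpha)j/(y+j)$, respectively.
The means $\nu_j=\E_y[X_j]$ satisfy
\[
 \nu_{j+1}=\nu_j+\beta_j+\gamma_j\nu_j,\qquad\beta_j+\gamma_j\nu_j\le1 .
\]
Conditioning on $X_j$ shows that the power series $\Lambda_j(x)=\log\E_y[(1-x)^{-X_j}]$ obey
\[
 \Lambda_{j+1}=\Lambda_j+\log(1+U+\gamma_jx\Lambda_j'),\qquad U=\frac{\beta_jx}{1-x}.
\]
Put $R_j=44\prod_{i<j}(1+\gamma_i)-28$, so that $R_1=16$ and $R_{j+1}=R_j+\gamma_j(R_j+28)$. We claim that
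\begin{equation}\label{coef}
 \bigl|[x^p]\Lambda_j\bigr|\le\nu_jR_j^{p-1}/p^3\qquad(p\ge1).
\end{equation}
This is an equality for $p=1$ and is trivial for $j=1$. Assume it for some $j$, and drop the index from $\beta_j$, $\gamma_j$, $\nu_j$ and $R_j$.

Write $F\ll\tilde F$ if every coefficient of $F$ is bounded in modulus by the corresponding coefficient of $\tilde F$.
Let $\Phi=\sum_{p\ge1}R^{p-1}x^p/p^2$. Since
\[
 \sum_{i=1}^{p-1}\frac{p^2}{i^2(p-i)^2}=\sum_{i=1}^{p-1}\left(\frac1i+\frac1{p-i}\right)^2\le\frac{4\pi^2}6<7,
\]
we have $\Phi^2\ll(7/R)\Phi$.
Put $V=\gamma\nu\Phi$. The induction hypothesis gives $\gamma x\Lambda_j'\ll V$. Also $U\ll\beta\Phi$, so $U+V\ll\Phi$. As $R\ge16$, it follows that
\begin{align*}
 \log(1+U+\gamma x\Lambda_j')&\ll-\log(1-U-V)=-\log(1-U)+\int_0^1\frac{V\,du}{1-U-uV}\\
 &\ll-\log(1-U)+\frac{\gamma\nu\Phi}{1-\Phi}\ll-\log(1-U)+\gamma\nu\left(1+\frac{14}R\right)\Phi .
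\end{align*}
The coefficient of $x^p$ in $-\log(1-U)$ is $\{(1+\beta)^p-1\}/p\le\beta2^{p-1}\le\beta R^{p-1}/p^3$, because $p^3\le8^{p-1}$.
For $p\ge2$ we conclude that
\begin{align*}
 \frac{p^3}{R^{p-1}}\bigl|[x^p]\Lambda_{j+1}\bigr|&\le\nu+\beta+p\gamma\nu\left(1+\frac{14}R\right)\\
 &\le\nu_{j+1}\left\{1+(p-1)\gamma\left(1+\frac{28}R\right)\right\}\le\nu_{j+1}\left(\frac{R_{j+1}}R\right)^{p-1}.
\end{align*}
This proves \eqref{coef}.

By \eqref{coef}, the series $\Lambda_n$ converges for $|x|\le1/\{44L(y)\}$, and $|\Lambda_n(x)|\le1.21\,\nu_n|x|$ there.
If $|z|\le1/\{50L(y)\}$, then $|1-\e^{-z}|\le1.02|z|\le1/\{44L(y)\}$.
So the cumulant generating function $\Lambda_n(1-\e^{-z})$ of $X_n$ is analytic on this disc and is bounded there by $2\nu_n|z|$.
Cauchy's estimates bound the $p$-th cumulant of $X_n$ by $2\,p!\,\nu_n\{50L(y)\}^{p-1}$.
For $p\ge2$ this cumulant is $\pm\kappa_p$, and $\nu_n$ is $m(y)-1$ or $n-m(y)$ according to the choice of $X_j$.
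\end{proof}

\begin{proof}[Proof of Lemma~\ref{weight}]
Let $f=\log g$, so that $f(m)=0$ and $f'(k)=r/k-\int_a^b\psi'(k+u)\,du$.
Substituting $r=\int_a^bm(m+u)^{-1}du$ gives
\begin{equation}\label{fp}
 f'(k)=-(k-m)I(k)-J(k),
\end{equation}
where
\[
 I(k)=\int_a^b\frac{u\,du}{k(k+u)(m+u)},\qquad J(k)=\int_a^b\left\{\psi'(k+u)-\frac1{k+u}\right\}du .
\]
We have $\lambda=\max\{0,I(m)\}$ and $0\le\lambda-I(m)\lesssim m^{-3}$. Lemma~\ref{par}(ii) gives $\ell\lesssim\tau/L$.
The function $\psi'(x)-1/x$ is the Laplace transform of $w/(1-\e^{-w})-1$, which lies in $[0,w]$.
So it is nonnegative for $x>0$, and its modulus is at most $(\mathrm{Re}\,x)^{-2}$ for $\mathrm{Re}\,x>0$.

\smallskip
\textit{Step 1: $f$ is bounded above on $[1,n]$.}
For $k\ge m$, only the range $u<0$ contributes positively to \eqref{fp}. By \eqref{ku}, $f'(k)\lesssim1/(mk)$, so $f(k)\lesssim(\log n)/m\lesssim1$.
For $1\le k\le m$,
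\[
 -f'(k)\le\int_a^b\left\{\frac1{(k+u)^2}-\frac{u(m-k)}{k(k+u)(m+u)}\right\}du .
\]
The range $u\le2$ contributes at most $O(k^{-2})$, by \eqref{ku}.
The range $u>2$ contributes at most $2/m$ if $k\ge m/2$.
It contributes at most $0$ if $k\le m/2$, because then $u(m-k)(k+u)\ge m(k+u)\ge k(m+u)$.
Integration from $k$ to $m$ gives $f(k)\lesssim1$.

\smallskip
\textit{Step 2: a bound on the whole interval.}
For $x\ge1$ and $u\ge a$, \eqref{ku} gives $(m+u)/(x+u)\lesssim1+m/x$.
By \eqref{fp} and Lemma~\ref{par}(ii), for $x$ between $k$ and $m$,
\[
 |f'(x)|\lesssim\tau\left(1+\frac mx\right)^2\left(\frac{|k-m|}{mL^2}+\frac1{mL}\right).
\]
The integral of $(1+m/x)^2$ between $k$ and $m$ is $O(|k-m|(1+m/k))$.
With $k=m+m\varepsilon z$, this yields $|f(k)|\lesssim(\tau/L)(z^2+\varepsilon|z|)(1+m/k)$.
Step 1 gives $|g-1|\lesssim|f|$ on $[1,n]$. Since $m=L/\varepsilon^2$ and $\varepsilon\le1$, we obtain
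\begin{equation}\label{global}
 |G(z)-1|+|1-\e^{-\ell z^2/2}|\lesssim\frac\tau{L\varepsilon^2}(1+|z|)^2\left(1+\frac Lk\right)\qquad(1\le k\le n).
\end{equation}

\smallskip
\textit{Step 3: Taylor coefficients.}
Let $k$ be complex with $|k-m|\le m/2$. As $m\ge4$, we have $\mathrm{Re}(k+u)\ge(m+u)/3$ for $u\ge a$.
So $I$ and $J$ are analytic on this disc, with $|I|\lesssim\tau/(mL^2)$ and $|J|\lesssim\tau/(mL)$. By the Schwarz lemma,
\[
 |I(k)-I(m)|\lesssim\frac{\tau|k-m|}{m^2L^2},\qquad|J(k)-J(m)|\lesssim\frac{\tau|k-m|}{m^2L}.
\]
Put $W(z)=f(m+m\varepsilon z)+\ell z^2/2=\sum_{j\ge1}w_jz^j$, so that $P$ is the Taylor polynomial of $\e^W$.
By \eqref{fp}, with $k=m+m\varepsilon z$,
\[
 W'(z)=m\varepsilon\{(k-m)(\lambda-I(k))-J(k)\}.
\]
For $|z|\le1/(2\varepsilon)$ it follows that
\begin{equation}\label{W}
 |W'(0)|\lesssim\frac{\tau\varepsilon}L,\qquad|W'(z)-W'(0)|\lesssim\frac\tau L(\varepsilon^2|z|+\varepsilon|z|^2).
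\end{equation}
Hence $w_1=O(\tau\varepsilon/L)$ and $w_2=O(\tau\varepsilon^2/L)$. Cauchy's estimates on $|z|=1/(2\varepsilon)$ give $w_j=O(\tau\varepsilon^{j-2}/L)$ for $j=3,4,5$.
For $1\le j\le5$, the difference $p_j-w_j$ is a linear combination of products of between two and five of these numbers. This proves (ii).

\smallskip
\textit{Step 4: the remainder.}
Let $d=\varepsilon^{-1/3}/(2\tau)$, which is at most $1/(2\varepsilon)$.
On $|z|\le d$, \eqref{W} gives $|W(z)|\lesssim(\tau\varepsilon/L)(|z|+|z|^3)\lesssim1/L$, and so $|\e^{W(z)}-1|\lesssim1/L$.
By Cauchy's estimates, $|p_j|\lesssim d^{-j}/L$ for $j\ge1$, which completes (i). They also give
\[
 |\e^{W(z)}-P(z)|\lesssim L^{-1}(|z|/d)^{6N}\qquad(|z|\le d/2).
\]
Multiplication by $\e^{-\ell z^2/2}\le1$ proves (iii) for $|z|\le d/2$.
If $|z|>d/2$, then $|P(z)-1|\lesssim L^{-1}(|z|/d)^{6N}$, and we may multiply the right-hand side of \eqref{global} by $(2|z|/d)^{6N+6}\ge1$.
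The sum of these two bounds gives (iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Ylem}]
(i) By Lemma~\ref{cum}, the cumulants $\tilde\kappa_p$ of $Y$ satisfy $\tilde\kappa_1=0$ and
\begin{equation}\label{kY}
 |\tilde\kappa_p|/p!\le100\rho(50\varepsilon)^{p-2}\qquad(p\ge2).
\end{equation}
For $i=3,4,5$ we have $q_i=\tilde\kappa_i/i!$, which gives the first claim.
Since $\varepsilon\le1$ and $\rho\le1$, \eqref{kY} also gives $\E_y[\cosh(Y/100)]-1\lesssim\rho$. Therefore
\begin{equation}\label{expm}
 \E_y\bigl[|Y|^p\e^{|Y|/200}\bigr]\le C_p\,\rho\qquad(p\ge2).
\end{equation}

(ii) Let $u=1+\delta/4$, so that $b+1-u\ge\delta/4$.
We have $K+b\le(b+1)K$. Jensen's inequality for a gamma variable gives $(K+b)^{-u}\le(K+b)_{-u}$.
By \eqref{M} with $y$ in place of $\theta$, and by $1-ux\le(1+x)^{-u}$,
\[
 \E_y[K^{-u}]\le(b+1)^u\frac{\Gamma(b+1-u)}{\Gamma(b+1)}\prod_{j=1}^{n-1}\left(1-\frac{u\alpha}{y+j}\right)\lesssim L^{-u}.
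\]

(iii) Let $d=\varepsilon^{-1/3}/100$ and $F(z)=\sum_{p\ge3}\tilde\kappa_pz^p/p!$.
On $|z|\le d$, \eqref{kY} gives $|F(z)|\le\rho$, and $\E_y[\e^{zY}]=\e^{vz^2/2+F(z)}$ there.
By Cauchy's estimates, $|q_i|\lesssim\rho d^{-i}$ for $i\ge1$, and
\[
 |\e^{F(\ii\xi)}-Q(\ii\xi)|\lesssim\rho(|\xi|/d)^{6N}\qquad(|\xi|\le d/2).
\]
As $\e^{-v\xi^2/2}$ is bounded on the strip, this proves (iii) for $|\xi|\le d/2$.
For $|\xi|>d/2$ in the strip, we use $\E_y[Y]=0$, \eqref{expm} and $v\lesssim\rho$ to obtain
\[
 |\E_y[\e^{\ii\xi Y}]-1|+|\e^{-v\xi^2/2}-1|\lesssim\rho|\xi|^2,\qquad|Q(\ii\xi)-1|\lesssim\rho(|\xi|/d)^{6N}.
\]
Since $1\le(2|\xi|/d)^{6N}$ in this range, (iii) follows.
\end{proof}

\section{Concluding remark}

Tsukuda~\cite[Section 5]{T} asked about the limit law of $\sqrt\theta(K/\mu-1)$.
Let $\alpha$ be fixed, $\theta\to\infty$ and $\theta/n\to0$.
By Corollary~\ref{cor2}, the mean of this variable tends to $0$ and its variance tends to $\alpha(1-\alpha)$.
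By Lemma~\ref{cum}, its $p$-th cumulant is $O(\theta^{1-p/2})$ for each $p\ge3$. The limit is therefore $N(0,\alpha(1-\alpha))$.

We have not treated orders $r<1$ or the boundary $\theta+\alpha\to0$.
Also, for fixed $\theta$ and a fixed non-integer $r$, Theorem~\ref{small} provides only finitely many terms, because it requires $N<r+a+1$.
This is the order at which bounded values of $K$ become visible, since $\P(K=1)=(1-\alpha)_{n-1}/(\theta+1)_{n-1}\asymp n^{-\alpha(a+1)}$.
A longer expansion would have to account for their contribution.

\end{document}
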